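# Sampling Times at Which the Ergodic Theorem for Random Lsc Functions Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Korf and Wets derive the epi-convergence of sampled stochastic programs from the scalar ergodic theorem. We show that this passage can break down when an ergodic process is observed along a subsequence of times, even though the scalar theorem remains valid. At the times $\lfloor k\beta+\gamma\rfloor$, with $\beta>1$ irrational, the empirical means of all random lsc functions with summable infimum epi-converge almost surely if and only if the underlying transformation has no eigenvalue $e^{2\pi ij/\beta}$ with $1\le j<\beta$. Along the primes, the means of all bounded random lsc functions epi-converge almost surely if and only if $\sum 1/q<\infty$, summed over the primes $q$ for which $e^{2\pi i/q}$ is an eigenvalue. For polynomial times we give exact criteria for bounded functions, and for functions that are bounded where finite. In the counterexamples the optimal values have no limit.

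## 1 Introduction

A stochastic program with recourse can be written as

$$\min\ Ef(x):=\int_\Xi f(\xi,x)\,P(d\xi),\qquad x\in\mathbb R^n,$$

where $f(\xi,\cdot)$ is lsc (lower semicontinuous). The value $f(\xi,x)=\infty$ signals that no recourse is available, and so induces constraints on $x$. Chance constraints lead to integrals of the same kind with $f$ bounded.

Suppose the data come from a stationary process $\xi,\varphi(\xi),\varphi^2(\xi),\dots$ with $\varphi$ ergodic, and are recorded at integer times $a_1<a_2<\cdots$. The sampled program minimizes

$$E^\nu f(x):=\frac1\nu\sum_{k=1}^\nu f(\varphi^{a_k}(\xi),x).$$

For $a_k=k$, Korf and Wets [1] proved that $E^\nu f$ epi-converges almost surely whenever $\inf_xf(\cdot,x)$ is summable. They apply Birkhoff's theorem to the *scalarizations* $\pi_B(\xi)=\inf_{x\in B}f(\xi,x)$, with $B$ a ball. They then invoke a transfer theorem [1, Theorem 7.1], which makes no reference to stationarity.

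Birkhoff's theorem has been extended to many other sampling times. Among them are equally spaced times rounded to integers [2], polynomial times [3] and the primes [4]. If the process has cyclic components, as environmental series do, such times may favor certain phases of the cycles. The scalar limit then depends on the initial phase. One would expect the sampled programs to epi-converge all the same, to a limit that depends on the initial phase.

This expectation is false. For every irrational $\beta>1$, sampling at the times $\lfloor k\beta\rfloor$ can make the optimal values oscillate forever, while the empirical means of every scalarization converge. With $\beta$ close to 1, only an arbitrarily small fraction of the observations has been discarded. We construct such examples and determine, for several families of times and of functions, exactly which transformations admit them.

## 2 Sampling Theorems

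Throughout, $(\Xi,\mathcal S,P)$ is a complete standard probability space and $\varphi$ is an invertible ergodic measure preserving transformation. Its *eigenvalues* are those of $h\mapsto h\circ\varphi$ on $L^2(P)$. A *random lsc function* is a jointly measurable $f:\Xi\times\mathbb R^n\to(-\infty,\infty]$ that is lsc in $x$.

Recall that $g^\nu$ *epi-converges* to $g$ if, at each $x$, $\liminf g^\nu(x^\nu)\ge g(x)$ for all sequences $x^\nu\to x$ and $\limsup g^\nu(x^\nu)\le g(x)$ for at least one. When we say that $E^\nu f$ epi-converges a.s., the limit may depend on $\xi$.

In our counterexamples $n=1$, the value $v^\nu:=\min E^\nu f$ is attained in $[0,1]$, and for a prescribed $\varepsilon\in(0,1)$,

$$\liminf_\nu v^\nu\le\varepsilon,\qquad \limsup_\nu v^\nu=1\qquad P\text{-a.s.}\tag{1}$$

Epi-convergence with minimizers in a fixed compact set forces the minima to converge [5, Chapter 7]. So (1) excludes every epi-limit.

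**Theorem 2.1** (equally spaced times). *Let $a_k=\lfloor k\beta+\gamma\rfloor$ with $\beta\ge1$ and $\gamma\in\mathbb R$. Say that there is* resonance *if $\beta$ is irrational and $e^{2\pi ij/\beta}$ is an eigenvalue for some integer $j$ with $1\le j<\beta$.*

(a) *Without resonance, $E^\nu f$ epi-converges a.s. for every random lsc function $f$ such that $\inf_xf(\cdot,x)$ is summable.*

(b) *With resonance, for each $\varepsilon\in(0,1)$ some random lsc function with values in $\{0,1,\infty\}$ satisfies* (1).

The rotation of the circle by $1/\beta$ is resonant for every irrational $\beta>1$. Thus the conclusion of (a) holds for all ergodic transformations exactly when $\beta$ is rational.

Behind this is a more general criterion. A *phase* consists of a compact metrizable abelian group $G$, an element $\theta$ whose multiples are dense, and a measurable $z:\Xi\to G$ with $z\circ\varphi=z+\theta$ a.s. The law of $z$ is then the Haar measure $\lambda$. Write $\mu^\nu$ for the empirical measure of $a_1\theta,\dots,a_\nu\theta$.

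**Definition 2.2.** *Let $1\le r<\infty$. The times $a_k$ are $r$-*admissible*, with phase $(G,\theta,z)$, if $\mu^\nu$ converges weakly to a measure $\mu$ and, for every $h\in L^r(P)$,*

$$\frac1\nu\sum_{k=1}^\nu h(\varphi^{a_k}(\xi))\to\int_G\bar h(z(\xi)+s)\,\mu(ds)\quad P\text{-a.s.},\tag{2}$$

*where $\bar h(y)=E\{h\mid z=y\}$. The support of $\mu$ is denoted by $S$.*

Every sequence with $a_k=O(k)$ along which the averages of all $h\in L^r$ converge a.s. is $r$-admissible, with $\mu\ll\lambda$ (Lemma 5.1).

Call $f$ *$L^r$-dominated* if $|f(\xi,x)|\le b(\xi)$ for a finite $b\in L^r(P)$. Call it *$L^r$-dominated on its domain* if this bound is required only where $f(\xi,x)<\infty$.

**Theorem 2.3** (the support criterion). *Let the times be $r$-admissible with $\mu\ll\lambda$.*

(a) *$E^\nu f$ epi-converges a.s. for every $L^r$-dominated random lsc function.*

*Suppose in addition that $a_k\theta\in S$ for all $k$.*

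(b) *If $S$ is open, the same holds for every random lsc function that is $L^r$-dominated on its domain.*

(c) *If $S$ is not open, then for each $\varepsilon\in(0,1)$ some random lsc function with values in $\{0,1,\infty\}$, infinite for $x\notin[0,1]$, satisfies* (1).

For sparse times $\mu$ can be singular, and then even bounded functions can fail. Let $\Lambda$ be the set of *periods* of $\varphi$, the integers $m\ge1$ for which $e^{2\pi i/m}$ is an eigenvalue. It is closed under divisors and least common multiples. Let $\Pi$ be the set of primes in $\Lambda$. The *periodic phase* has $G=\varprojlim_{m\in\Lambda}\mathbb Z/m$ and $\theta=1$.

**Theorem 2.4** (prime and polynomial times). *Let $a_k$ be the $k$-th prime, or let $a_k=p(k)$ for a polynomial $p$ with integer coefficients that is strictly increasing on $\mathbb N$. Put*

$$\Delta:=\inf_{m\in\Lambda}\frac1m\,\#\{\text{classes mod } m\text{ containing infinitely many }a_k\}.$$

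(a) *If $\Delta>0$ and $r>1$, then $E^\nu f$ epi-converges a.s. for every $L^r$-dominated random lsc function.*

(b) *If $\Delta=0$, let $z$ be the periodic phase and $\varepsilon\in(0,1)$. There is an lsc function $g:G\times\mathbb R\to\{0,1\}$, equal to 1 for $x\notin[0,1]$, such that $f(\xi,x)=g(z(\xi),x)$ satisfies* (1) *along every fixed infinite sequence of sample sizes.*

*For the primes, $\Delta>0$ if and only if $\sum_{q\in\Pi}1/q<\infty$. For the squares, $\Delta>0$ if and only if $\Pi$ is finite.*

The closest earlier results are positive ones. Korf and Wets [6] and Choirat, Hess and Seri [7] treat consecutive times without ergodicity; their random limit is a conditional expectation given the invariant events. Hess and Seri [8] allow general approximating probabilities, and deduce epi-convergence to the expectation functional from conditions on scalar integrals. We know of no earlier example of sampling times with a scalar pointwise ergodic theorem but no epigraphical one. There is no conflict with [1, Theorem 7.1], whose scalar limits are constants.

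Two ideas are borrowed. Sect. 6 follows the scalarization argument of [1], adding the choice of a countable set of decisions that serves almost all phases. The covering by rectangles in Lemma 7.1, with its recursion for the area, is modeled on Carleson's counterexample for the bidisc [9] as presented by Tao [10]. The three theorems are proved in Sect. 7.

## 3 Stochastic Programs with Recourse

The counterexamples fit the two-stage model of [1, Sect. 3]. Take $f$ from Theorem 2.3(c) with $\varepsilon<1/2$, and add a safe decision by resetting $f(\xi,2)=1/2$. Then $f$ is the value of a recourse problem in one bounded variable:

$$f(\xi,x)=\inf_y\{y\mid y\in S_2(\xi,x)\},\qquad S_2(\xi,x)=\{y\in[0,1]\mid y\ge f(\xi,x)\}.$$

The graph of $S_2(\xi,\cdot)$ is compact and every sampled program is solvable. Almost surely, the solutions $x^\nu$ equal 2 infinitely often and lie in $[0,1]$ infinitely often.

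Nevertheless the empirical means of each scalarization $\pi_B$ converge a.s. Either they become infinite, or they coincide with those of the bounded function $\min(\pi_B,1)$.

For polynomial times, induced constraints change the criterion of Theorem 2.4.

**Corollary 3.1.** *Let $a_k=p(k)$ be as in Theorem 2.4, let $G$ be the group of the periodic phase, and let $r>1$. Then $E^\nu f$ epi-converges a.s. for all random lsc functions that are $L^r$-dominated on their domain if and only if $p(G)$ is open in $G$. For the squares, this means that $\Lambda$ is finite.*

*Proof.* By Proposition 5.3, $S=p(G)$ and $\Delta=\lambda(S)$. If $\Delta=0$, then $S$ is not open and Theorem 2.4(b) applies. If $\Delta>0$, then $\mu\ll\lambda$ and Theorem 2.3 applies.

The squares form a proper subset modulo each odd prime, and they are not a neighborhood of 0 in the $q$-adic integers $\mathbb Z_q$. So they are open in $G$ exactly when $G$ is finite. □

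For instance, let $\varphi(y)=y+1$ on $\mathbb Z_2$ and sample at the squares. The means of every bounded random lsc function epi-converge a.s., but those of some function with values in $\{0,1,\infty\}$ do not.

## 4 Stochastic Programs with Chance Constraints

In [1, Theorem 4.2], consistency is obtained by perturbing the reliability level. In the situation of Theorem 2.4(b), no such perturbation stabilizes the solutions.

**Corollary 4.1.** *Suppose $\Delta=0$ in Theorem 2.4, and let $0<\alpha<1$. There are a random variable $\zeta:\Xi\to[0,1]$ and a Lipschitz function $c$ on $\mathbb R^2$ with the following property. For any levels $\alpha^\nu\in(0,1]$ tending to $\alpha$, the solution of*

$$\min\ x\quad\text{so that}\quad\frac1\nu\,\#\{k\le\nu\mid c(\zeta(\varphi^{a_k}(\xi)),x)\le0\}\ge\alpha^\nu$$

*almost surely equals 2 infinitely often and lies in $[0,1]$ infinitely often.*

*Proof.* Take $g$ from Theorem 2.4(b) with $\varepsilon<1-\alpha$. Being totally disconnected, $G$ has a topological embedding $\iota$ in $[0,1]$. Let $\zeta=\iota\circ z$, and let $c$ be the distance to the compact set

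$$\{(\iota(y),x)\mid g(y,x)=0\}\cup([0,1]\times\{2\}).$$

The feasible set is compact. It consists of the point 2 and a subset of $[0,1]$, which is nonempty exactly when $v^\nu\le1-\alpha^\nu$. Now use (1). □

## 5 Probabilistic Framework

Write $e(t)=e^{2\pi it}$, and let $A^\nu h$ denote the average on the left of (2). We use the following published results.

- $A^\nu h$ converges a.s. for $h\in L^1$ when the $a_k$ are the successive visits of an orbit of an irrational rotation to an interval [2].
- $A^\nu h$ converges a.s. for $h\in L^r$, $r>1$, at polynomial times [3] and at the primes [4].
- At polynomial times and at the primes, $\nu^{-1}\sum_{k\le\nu}e(a_k\omega)\to0$ for irrational $\omega$ (Weyl, Vinogradov). The primes are equidistributed among the invertible classes of each modulus. See [11].

The eigenvalues of $\varphi$ are simple and form a countable group. Each subgroup $\Gamma$ determines a phase, with $G$ dual to $\Gamma$. As $\chi$ runs through the characters of $G$, the functions $\chi\circ z$ provide one eigenfunction for each member of $\Gamma$ [12, Chapter 3]. The periodic phase belongs to the eigenvalues that are roots of unity.

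**Lemma 5.1.** *Suppose $A^\nu h$ converges a.s. for all $h\in L^r$. The times are $r$-admissible, with the phase of $\Gamma$, in each of these cases.*

(a) *$a_k=O(k)$ and $\Gamma$ consists of all eigenvalues. Here $\mu\ll\lambda$.*

(b) *$\nu^{-1}\sum_{k\le\nu}e(a_k\omega)\to0$ whenever $e(\omega)$ is outside a countable set $\Sigma$, and $\Gamma$ contains all eigenvalues in $\Sigma$.*

*Proof.* We have $A^\nu(\chi\circ z)=(\chi\circ z)\int\chi\,d\mu^\nu$. So $\mu^\nu$ has a weak limit $\mu$, and (2) holds for $h=\chi\circ z$.

Let $h\in L^2$ be orthogonal to all these functions. In case (a) its spectral measure is continuous, and Wiener's lemma gives

$$\|A^\nu h\|_2^2\le\frac1\nu\sum_{|d|\le a_\nu-a_1}|\langle h\circ\varphi^d,h\rangle|\to0 .$$

In case (b) its spectral measure does not charge $\Sigma$, so $\|A^\nu h\|_2\to0$ by dominated convergence.

Both sides of (2) are contractions of $L^1$. Hence (2) holds in $L^1$-norm for all $h\in L^1$, which identifies the a.s. limit.

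Finally, in case (a), for continuous $u\ge0$,

$$\int u\,d\mu\le\limsup_\nu\frac1\nu\sum_{m=a_1}^{a_\nu}u(m\theta)\le C\int u\,d\lambda ,$$

with $C$ independent of $u$. □

**Proposition 5.2.** *The times of Theorem 2.1 are 1-admissible, with a phase such that all $a_k\theta\in S$ and $\mu$ has a density lying between two positive constants on $S$. The set $S$ is open if and only if there is no resonance.*

*Proof.* If $\beta=m/l$, then $a_{k+l}=a_k+m$. Birkhoff's theorem for $\varphi^m$ gives a.s. convergence, and Lemma 5.1(b) applies with $\Sigma$ the $m$-th roots of unity. The group $G$ is finite and the sequence $a_k\theta$ is periodic, so the assertions follow.

Let $\beta$ be irrational. An integer $m$ has the form $\lfloor k\beta+\gamma\rfloor$, $k\in\mathbb Z$, exactly when $(\gamma-m)/\beta\in[0,1/\beta)$ mod 1. This gives a.s. convergence.

With $\{t\}$ the fractional part,

$$e(a_k\omega)=e(\omega(k\beta+\gamma))\,e(-\omega\{k\beta+\gamma\}).$$

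Approximate the Riemann integrable function $e(-\omega\{t\})$ in mean by trigonometric polynomials, and use the equidistribution of $k\beta+\gamma$. The means of $e(a_k\omega)$ then tend to 0 unless $(\omega+m)\beta\in\mathbb Z$ for some integer $m$. So Lemma 5.1(b) applies with $\Sigma=\{e(j/\beta)\mid j\in\mathbb Z\}$.

If 1 is the only eigenvalue in $\Sigma$, take $G$ trivial. Otherwise let $j$ be the least positive integer with $e(j/\beta)$ an eigenvalue. Then $G=\mathbb R/\mathbb Z$, $\theta=j/\beta$, and

$$a_k\theta=\frac j\beta\big(\gamma-\{k\beta+\gamma\}\big)\pmod 1 .$$

Thus $\mu$ is the uniform distribution on an interval of length $j/\beta$, wrapped around the circle. If $j>\beta$, then $S=G$. If $j<\beta$, then $S$ is a proper closed arc. □

**Proposition 5.3.** *The times of Theorem 2.4 are $r$-admissible for $r>1$, with the periodic phase. For the primes $S$ is the group of units of the ring $G$, for a polynomial $S=p(G)$, and in both cases $\lambda(S)=\Delta$. If $\Delta>0$, then $\mu\ll\lambda$. If $\Delta=0$, then*

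$$\mu(S+d)=0\quad\text{for all integers }d\ne0.\tag{3}$$

*Proof.* Lemma 5.1(b) applies with $\Sigma$ the roots of unity. The measure $\mu$ is the Haar measure of the units, or the image of $\lambda$ under $p$. This identifies $S$ and gives $\lambda(S)=\Delta$. We have $G=\prod_{q\in\Pi}G_q$, where $G_q$ is $\mathbb Z_q$ or a finite quotient of it. The measures $\lambda,\mu$ and the set $S$ factor accordingly.

For the primes, $\lambda(S)=\prod_{q\in\Pi}(1-1/q)$. If this is positive, $\mu$ is the normalized restriction of $\lambda$ to $S$. Otherwise (3) follows from $\mu_q(S_q+d)=1-1/(q-1)$ for $q\nmid d$.

Now let $p$ have degree $\ell$. Each $\mu_q\ll\lambda_q$, because on $\mathbb Z_q$ the map $p$ is locally a similarity away from the finitely many zeros of $p'$. We may therefore ignore the primes that are at most $4\ell^3$ or divide the leading coefficient. The remaining primes in $\Pi$ are of three types. In the estimates below, $q\nmid d$.

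*Type I: $p$ does not permute $\mathbb Z/q$.* Let $V=p(\mathbb Z/q)$. Wan's bound [13] says that $|V|\le q-(q-1)/\ell$. In particular $\lambda_q(S_q)\le|V|/q\le1-1/(2\ell)$.

Let $N(y)$ count the solutions of $p(k)=y$ in $\mathbb Z/q$. Weil's bound [11, Chapter 11] says that $|\sum_ke(tp(k)/q)|\le(\ell-1)\sqrt q$ for $q\nmid t$. With $J=4\ell^3$, Parseval's identity gives

$$\frac1q\sum_y\Big(\frac1J\sum_{j=1}^JN(y+jd)-1\Big)^2\le\frac{\ell^2}q\sum_{t\bmod q}\Big|\frac1J\sum_{j=1}^Je(tjd/q)\Big|^2=\frac1{4\ell}.$$

Hence $\bigcup_{j=1}^J(V-jd)$ has at least $q-q/(4\ell)$ elements. It has at most $|V|+J\,|V\setminus(V+d)|$ elements. So $|V\setminus(V+d)|\ge q/(16\ell^4)$. Each class in $V$ has $\mu_q$-mass at least $1/q$, and therefore

$$\mu_q(S_q+d)\le1-1/(16\ell^4).$$

*Type II: $p$ permutes $\mathbb Z/q$, $p'$ has a zero mod $q$, and $q^2\in\Lambda$.* Call a class mod $q$ critical if it is the image of such a zero. There are between 1 and $\ell-1$ critical classes. By Hensel's lemma $\mu_q=\lambda_q$ on every other class, so their total variation distance is at most $\ell/q$.

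By Taylor's formula, $S_q$ meets a critical class in only one class mod $q^2$. Moreover, some critical class $y$ has $y+d$ noncritical. Consequently both $\lambda_q(S_q)$ and $\mu_q(S_q+d)$ are at most $1-(q-1)/q^2$.

*Type III: all other primes.* Here $\mu_q=\lambda_q$, again by Hensel's lemma.

Suppose there are finitely many primes of type I, and $\sum1/q$ converges over type II. Then $\mu$ is the limit in total variation, as $m\to\infty$, of the absolutely continuous measures $\bigotimes_{q\le m}\mu_q\otimes\bigotimes_{q>m}\lambda_q$. So $\mu\ll\lambda$ and $\lambda(S)>0$. In the opposite case, multiplying the estimates gives $\lambda(S)=0$ and (3). □

## 6 Scalarization with Random Limits

In [1], the upper epi-limit is checked on a countable set adapted to $Ef$. Here there may be uncountably many limit functions, and we need one countable set for almost all of them.

Let the times be $r$-admissible, and let $\mu$ have a Borel density $\rho$. For $w\in G$ put

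$$Q_w(d\eta)=\rho(z(\eta)-w)\,P(d\eta),\qquad F_w(x)=\int_\Xi f(\eta,x)\,Q_w(d\eta).$$

The limit in (2) is $\int h\,dQ_{z(\xi)}$.

**Theorem 6.1.** *For a random lsc function $f$, $E^\nu f$ epi-converges a.s. to $F_{z(\xi)}$ in each of these cases.*

(a) *$f$ is $L^r$-dominated.*

(b) *$S$ is open and contains all $a_k\theta$, and $f$ is $L^r$-dominated on its domain.*

(c) *$S$ is open and contains all $a_k\theta$, $\rho$ lies between positive constants on $S$, $r=1$, and $\inf_xf(\cdot,x)$ is summable.*

*Proof.* In every case $f\ge-b$ for some nonnegative $b\in L^r$, and $\int b\,dQ_w<\infty$ for a.e. $w$.

*Lower bound.* Apply (2) to the countably many functions $\min(\pi_B,m)$, with $B$ an open rational ball and $m\in\mathbb N$. Almost surely, whenever $x^\nu\to x\in B$,

$$\liminf_\nu E^\nu f(x^\nu)\ge\int\min(\pi_B,m)\,dQ_{z(\xi)} .$$

Let $m\to\infty$ and let $B$ shrink to $x$. Monotone convergence and lower semicontinuity give the bound $F_{z(\xi)}(x)$.

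*Upper bound.* In case (a) put $Y=G$ and $A=\Xi$. In the other cases $S$ is compact and open, so the subgroup $H=\{t\mid S+t=S\}$ is open and has finitely many cosets. Fix one coset $Y$. The set $A=\{\eta\mid z(\eta)\in w+S\}$ is the same for all $w\in Y$.

In all cases, for a.e. $\xi$ with $z(\xi)\in Y$, the set $A$ contains every sample point and carries $Q_{z(\xi)}$. Let $D=\{x\mid f(\cdot,x)1_A\in L^r(P)\}$. We show below that

$$\{x\mid F_w(x)<\infty\}\subset D\quad\text{for a.e. }w\in Y.\tag{4}$$

Since $\mathbb R^n\times L^1(P)$ is separable, there is a countable $R\subset D$ such that every $x\in D$ is a limit of points $x_l\in R$ with $f(\cdot,x_l)1_A\to f(\cdot,x)1_A$ in $L^1(P)$. Then $F_w(x_l)\to F_w(x)$ for every $w\in Y$ with $\int b\,dQ_w<\infty$. In (a) and (b) this follows from dominated convergence and $Q_w\ll P$. In (c) it follows from the boundedness of $\rho$.

By (2), almost surely on $\{z\in Y\}$, $E^\nu f\to F_{z(\xi)}$ at every point of $R$. The upper epi-limit is therefore at most $F_{z(\xi)}$ on $R$. Being lsc, it is at most $F_{z(\xi)}$ on $D$, and by (4) everywhere.

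*Proof of* (4). It is immediate in cases (a) and (c). In case (b), suppose it fails. Then the Borel set of pairs $(w,x)\in Y\times\mathbb R^n$ with

$$Q_w\{f(\cdot,x)=\infty\}=0,\qquad P(A\cap\{f(\cdot,x)=\infty\})>0$$

has a projection on $Y$ of positive measure. By the von Neumann selection theorem and Lusin's theorem, it contains the graph of a continuous map $w\mapsto x(w)$ on a compact set $X\subset Y$ with $\lambda(X)>0$. We may assume that all nonempty relatively open subsets of $X$ have positive measure.

Fix $w_0\in X$. If $f(\eta,x(w_0))=\infty$, lower semicontinuity gives $f(\eta,x(w))>b(\eta)$, and hence $f(\eta,x(w))=\infty$, for all $w\in X$ near $w_0$. Using a countable base of compact neighborhoods of $w_0$, we find $A'\subset A$ and $X'\subset X$, both of positive measure, such that $f(\eta,x(w))=\infty$ on $A'\times X'$. Thus $Q_w(A')=0$ for $w\in X'$.

Put $u(y)=P(A'\mid z=y)$ and

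$$\psi(s)=\int_{X'}u(w+s)\,\lambda(dw).$$

This function is continuous and nonnegative, and $\int\psi\,d\mu=\int_{X'}Q_w(A')\,\lambda(dw)=0$. So $\psi=0$ on $S$. Also $\psi=0$ off $S$, because $A'\subset A$. But $\int\psi\,d\lambda=\lambda(X')P(A')>0$, a contradiction. □

## 7 Proof of the Sampling Theorems

The first construction uses induced constraints to confine the decision to a shrinking neighborhood of the initial phase $w$. We introduce binary digits on $G$ that vary ever faster in space and ever more slowly in time. At a suitable sample size, the decision shares its early digits with $w$, and all observations share their late digits with $w$. A binary search then selects a sample size at which every feasible decision is penalized.

For $\Omega\subset G\times G$ write $\Omega_u=\{y\mid(y,u)\in\Omega\}$.

**Lemma 7.1** (covering). *Let $G$ be infinite, and let compact sets $T_\nu\subset G$ decrease to $\{0\}$. For every $\delta>0$ and $N\in\mathbb N$ there is an open $\Omega\subset G\times G$ with these properties.*

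(i) *Every $\Omega_u$ has $\lambda$-null boundary, and $\lambda(\Omega_u)\le\delta$.*

(ii) *For each $w$ outside a set of measure at most $\delta$, there is $\nu\ge N$ such that $(w+a_k\theta,\,w-t)\in\Omega$ for all $k\le\nu$ and all $t\in T_\nu$.*

*Proof. Step 1: digits.* Split the unit circle into two open half circles $I_0,I_1$ whose endpoints are not roots of unity. A character $\chi$ defines a *digit* $d$, with $d(y)=c$ when $\chi(y)\in I_c$. Under $\lambda$, $\chi$ is uniform either on the circle or on a finite group of roots of unity. So $d$ is defined and locally constant on an open set of full measure. The *cells* on which finitely many digits take prescribed values are open and have null boundary.

The map $\chi\mapsto\chi(\theta)$ is injective on the infinite dual group, so its image is dense in the circle. Choose $\chi_l$ with $1\ne\chi_l(\theta)\to1$. For each fixed character $\chi$ and integer $m\ne0$, evaluation at $\theta$ shows that $\chi\chi_l^m$ is nontrivial for large $l$. Hence the law of $(y,\chi_l(y))$ tends weakly to the product of $\lambda$ and the uniform law. For the corresponding digits $d^{(l)}$, any fixed cell $C$ and any fixed integer $a$, it follows that

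$$\lambda(C\cap\{d^{(l)}=0\})\to\tfrac12\lambda(C),\qquad\lambda\{y\mid d^{(l)}(y+a\theta)=d^{(l)}(y)\}\to1.\tag{5}$$

*Step 2: scales.* The recursion $\sigma_0=1$, $\sigma_{m+1}=\sigma_m-\sigma_m^2/4$ defines a sequence decreasing to 0. Fix $m\ge1$ with $4\sigma_m\le\delta^2/2$, and put $L=2^m$ and $\tau=\delta/(4L)$.

Choose integers $N\le\nu_1\le\dots\le\nu_L$ and digits $d_1,\dots,d_{L-1}$, in the order $\nu_1,d_1,\nu_2,d_2,\dots,\nu_L$, as follows.

- Take $\nu_j$ so large that, for $w$ outside a set of measure $\tau$, the digits $d_1,\dots,d_{j-1}$ are defined and constant on $w-T_{\nu_j}$.
- Using (5), take $d_j$ so that, for $w$ outside a set of measure $\tau$, $d_j(w+a_k\theta)=d_j(w)$ for all $k\le\nu_j$. Require also that $d_j$ split each cell of $(d_1,\dots,d_{j-1})$ into parts of relative measure at most $2^{1/L-1}$.

Each value of $(d_1,\dots,d_{L-1})$ then has at most twice the probability it would have for independent fair digits. Moreover, for $w$ outside a set of measure $\delta/2$, and all $j\le L$, $k\le\nu_j$ and $t\in T_{\nu_j}$,

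$$d_i(w-t)=d_i(w)\ \text{ for }i<j,\qquad d_i(w+a_k\theta)=d_i(w)\ \text{ for }i\ge j.\tag{6}$$

*Step 3: binary search.* Number the leaves of the complete binary tree of depth $m$ by $1,\dots,L$, from left to right. Give the label $i$ to the inner node whose left subtree ends with leaf $i$. For a leaf $j$ define

$$Y_j=\{y\mid d_i(y)=0\text{ at every node }i\text{ where the path to }j\text{ turns left}\},$$
$$X_j=\{u\mid d_i(u)=1\text{ at every node }i\text{ where the path to }j\text{ turns right}\}.$$

The set $Y_j$ involves only digits $d_i$ with $i\ge j$, and $X_j$ only digits with $i<j$. Following the digits of $w$ down from the root shows that almost every $w$ lies in some $Y_j\cap X_j$.

Let $W=\bigcup_jY_j\times X_j$. Given $(y,u)$, declare the left edge at node $i$ open if $d_i(y)=0$, and the right edge open if $d_i(u)=1$. Then $(y,u)\in W$ exactly when an open path joins the root to a leaf.

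With independent fair digits, the edges would be open independently with probability $1/2$. The probability of an open path would then be $\sigma_m$, since $1-(1-\sigma/2)^2=\sigma-\sigma^2/4$. Therefore

$$(\lambda\otimes\lambda)(W)\le4\sigma_m\le\delta^2/2 .$$

By Markov's inequality, $\lambda(W_w)\le\delta$ for $w$ outside a set of measure $\delta/2$.

*Step 4: trimming.* Let $X'_j$ consist of those $u\in X_j$ at which $d_1,\dots,d_{j-1}$ are defined and

$$\lambda\Big(\bigcup\{Y_i\mid i\le j,\ u\in X_i\}\Big)\le\delta .$$

It is a union of cells of $(d_1,\dots,d_{j-1})$. Put $\Omega=\bigcup_jY_j\times X'_j$, an open set.

Each $\Omega_u$ is a finite union of sets $Y_j$, so it has null boundary. If it is nonempty, the condition for the largest $j$ with $u\in X'_j$ gives $\lambda(\Omega_u)\le\delta$. This proves (i).

If $w$ satisfies (6), $\lambda(W_w)\le\delta$ and $w\in Y_j\cap X_j$, then $w\in X'_j$. By (6), $w-t\in X'_j$ and $w+a_k\theta\in Y_j$ for all $t\in T_{\nu_j}$ and $k\le\nu_j$. This proves (ii), with $\nu=\nu_j$. □

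Both counterexamples will be built with decisions in $G$. For an lsc function $g_0\ge0$ on $G\times G$, consider

$$v^\nu(w)=\min_{u\in G}\frac1\nu\sum_{k=1}^\nu g_0(w+a_k\theta,u).\tag{7}$$

Choose a continuous map $\kappa$ from the Cantor set $K\subset[0,1]$ onto $G$. Set $g(y,x)=g_0(y,\kappa(x))$ for $x\in K$, and $g(y,x)=\sup g_0$ otherwise. Then $g$ is lsc, and $f(\xi,x)=g(z(\xi),x)$ is a random lsc function with optimal values $v^\nu(z(\xi))$. So it suffices to verify (1) for (7), $\lambda$-a.e.

**Proof of Theorem 2.3.** Parts (a) and (b) are contained in Theorem 6.1.

For (c), the closed subgroup $H=\{t\mid S+t=S\}$ is not open, since $S$ is a union of its cosets. Passing to $G/H$, we may assume that $G$ is infinite and $H=\{0\}$. The compact sets

$$T_\nu=\{t\mid a_k\theta+t\in S\text{ for all }k\le\nu\}$$

decrease and contain 0. If $t$ belongs to all of them, then $S+t\subset S$, because the $a_k\theta$ are dense in $S$. In a compact group $-t$ is a limit of positive multiples of $t$, so $S+t=S$ and $t=0$. Thus Lemma 7.1 applies.

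By absolute continuity, choose $\delta_m\in(0,2^{-m}]$ so that $\lambda(B)\le\sum_m\delta_m$ implies $\mu(B)\le\varepsilon/2$. We construct integers $N_1<N_2<\cdots$ and open sets $\Omega^1,\Omega^2,\dots$ recursively.

Let $O=\Omega^1\cup\dots\cup\Omega^{m-1}$. By property (i), each $O_w-w$ is a $\mu$-continuity set of $\mu$-measure at most $\varepsilon/2$. Since $\mu^\nu\to\mu$ weakly, we can choose $N_m$ so that

$$\mu^{N_m}(O_w-w)\le\varepsilon\quad\text{for }w\text{ outside a set of measure }2^{-m}.\tag{8}$$

Then take $\Omega^m$ from Lemma 7.1, with $\delta=\delta_m$ and $N=mN_m$.

Define the open set

$$\Omega^*=\bigcup_m\big\{(y,u)\in\Omega^m\ \big|\ y-u\ne a_k\theta\text{ for all }k\le N_m\big\}$$

and the lsc function

$$g_0(y,u)=\begin{cases}1_{\Omega^*}(y,u)&\text{if }y-u\in S,\\ \infty&\text{otherwise.}\end{cases}$$

The average in (7) is finite exactly for $u\in w-T_\nu$. In particular $v^\nu\le1$. By the Borel–Cantelli lemma, almost every $w$ satisfies both (8) and property (ii) of $\Omega^m$ for all large $m$. Fix such $w$ and $m$.

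First take $\nu=N_m$ and $u=w$. The pairs $(w+a_k\theta,w)$, $k\le N_m$, have been removed from every $\Omega^l$ with $l\ge m$. So (8) gives $v^{N_m}(w)\le\varepsilon$.

Next take the sample size $\nu\ge mN_m$ supplied by (ii). For every $u\in w-T_\nu$, all $\nu$ pairs $(w+a_k\theta,u)$ lie in $\Omega^m$. The points $w+a_k\theta-u$ are distinct, since $\theta$ has infinite order. So at most $N_m$ of these pairs have been removed, and $v^\nu(w)\ge1-1/m$. This proves (1). □

**Proof of Theorem 2.1.** Combine Proposition 5.2 with Theorem 6.1(c) for part (a), and with Theorem 2.3(c) for part (b). □

**Proof of Theorem 2.4.** Part (a) follows from Proposition 5.3 and Theorem 6.1(a). For the primes, $\Delta=\prod_{q\in\Pi}(1-1/q)$. For the squares, every factor $\lambda_q(S_q)$ is positive, and it is at most $2/3$ for odd $q$. This gives the last two assertions.

For (b), assume (3). Then $\mathbb Z$ embeds in $G$, so $\Lambda$ is infinite.

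*Step 1: a set that each orbit meets at most once.* Choose a compact set

$$K_0\subset S\setminus\bigcup_{d\ne0}(S+d)\quad\text{with}\quad\mu(K_0)>1-\varepsilon.$$

Its integer translates are disjoint. So each coset of $\mathbb Z$ meets it at most once, and $\lambda(K_0+\mathbb Z)=0$. We can therefore choose $t_j\to0$ in $G$, lying in distinct cosets of $\mathbb Z$ and outside $K_0+\mathbb Z$.

*Step 2: finite copies of the sample.* Put $\ell(\nu)=a_\nu-a_1$ and $\nu_0=1$. Given $\nu_{j-1}$, compactness provides an open $U_j\supset K_0$, within distance $1/j$ of $K_0$, such that

$$U_j\cap(U_j+d)=\emptyset\quad\text{for }0<d\le\ell(\nu_{j-1}).\tag{9}$$

Choose $\nu_j>j\nu_{j-1}$ so that $\mu^\nu(U_j)>1-\varepsilon$ for all $\nu\ge\nu_j$. Once all $\nu_j$ are chosen, let

$$V_j=U_j\cap\{a_k\mid k\le\nu_{j+1}\}.$$

*Step 3: switching the copies on and off.* Choose $m_1\mid m_2\mid\cdots$ in $\Lambda$ so that every period divides some $m_j$, and $\ell(\nu_{j+2})/m_j\to0$. Let $C_j$ be the compact open set of those $w$ whose residue mod $m_j$ lies in $[0,m_j/4)$. Put

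$$C_j^*=C_j+\{d\in\mathbb Z\mid|d|\le\ell(\nu_{j+2})\},\qquad B_j=G\setminus(C^*_{j-1}\cup C^*_j\cup C^*_{j+1})\quad(j\ge2).$$

Define

$$M_0=\{(y,u)\mid y-u\in K_0\},\qquad M_j=\{(y,u)\mid y-u\in V_j+t_j,\ u+t_j\in C_j\}\quad(j\ge1).$$

Each $M_j$ is closed, and limits of points of $M_j$ with $j\to\infty$ lie in $M_0$. So $M=\bigcup_{j\ge0}M_j$ is closed, and $g_0=1-1_M$ is lsc.

*Step 4: the optimal values.* Let $j\ge2$ and $\nu_j\le\nu<\nu_{j+1}$. If $w\in C_j$, the decision $u=w-t_j$ gives

$$v^\nu(w)\le1-\mu^\nu(U_j)<\varepsilon.$$

Now let $w\in B_j$ and let $u$ be arbitrary. The points $w+a_k-u$ are distinct and lie in one coset of $\mathbb Z$. So the pairs $(w+a_k,u)$, $k\le\nu$, meet at most one of the sets $M_i$. We count the pairs in that set.

- If $i=0$, there is at most one.
- If $i\ge j+2$, there is at most one, by (9).
- If $1\le i\le j-2$, there are at most $|V_i|\le\nu_{j-1}\le\nu/j$.
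- If $|i-j|\le1$, there are none. Otherwise $w=(u+t_i)+a_l-a_k$ with $u+t_i\in C_i$ and $k,l\le\nu_{i+2}$, which would put $w$ in $C_i^*$.

Hence $v^\nu(w)\ge1-1/j$ on $B_j$.

*Step 5: both cases recur.* An infinite sequence of sample sizes meets $[\nu_j,\nu_{j+1})$ for all $j$ in an infinite set $\mathcal J$. Inside any fixed residue class of $G$, the relative measures of $C_j$ and $C_j^*$ tend to $1/4$. The relative measure of $B_j$ therefore has lower limit at least $1/4$.

Let $Z$ be either $\limsup_{j\in\mathcal J}C_j$ or $\limsup_{j\in\mathcal J}B_j$. Then $\lambda(Z\cap B)\ge\lambda(B)/4$ for every residue class $B$, and by the monotone class theorem for every Borel set $B$. Taking $B=G\setminus Z$ gives $\lambda(Z)=1$. By Step 4, (1) holds along the given sequence. □

Two cases are not classified here: prime times with induced constraints when $0<\sum_{q\in\Pi}1/q<\infty$, and times other than those of Theorem 2.4 for which $\mu$ is not absolutely continuous.
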